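# Auxiliary Problem Principle with Non-Compact Operators and Oscillating Regularization Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal auxiliary problem method of Kaplan and Tichatschke for variational inequalities in Hilbert spaces. The main operator is the sum of an operator $\mathcal F$ of pseudo Dunn type and a monotone operator $\mathcal Q$, which is approximated successively, with summable errors at a solution. The regularization parameters $\chi_k$ are bounded and lie above the usual threshold. We show that the convergence theorem for this method remains true if $\mathcal F$ is merely demicontinuous rather than compact, and if the requirement $\chi_k\le\chi_{k+1}$ is replaced by $\sum_k\max\{0,\chi_k-\chi_{k+1}\}^2<\infty$. This condition is exact: for every parameter sequence violating it, there are data satisfying all other assumptions for which the iterates tend to infinity. It can be omitted when $\mathcal Q$ and its approximations are subdifferentials of a convex functional and of a decreasing sequence of convex majorants, and the auxiliary operators are multiples of the gradient of a strongly convex function.

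**Key words:** Auxiliary problem principle; Proximal point methods; Pseudo Dunn property; Variable step sizes; Variational inequalities; Weak regularization

**AMS subject classification:** 47J20, 47H05, 49J40, 65K15, 90C48.

## 1. Introduction

Cohen's auxiliary problem principle [5, 6] replaces a variational inequality by a sequence of simpler, regularized problems. Kaplan and Tichatschke [8] combined it with proximal regularization and data approximation for the problem

$$(P)\qquad \text{find } x^*\in K,\ q^*\in\mathcal Q(x^*):\quad \langle \mathcal F(x^*)+q^*,x-x^*\rangle\ge0\quad\forall x\in K .$$

Here $K$ is a closed convex subset of a real Hilbert space $X$, the operator $\mathcal Q$ is monotone and multi-valued, and $\mathcal F$ is single-valued but need not be monotone. Their *proximal auxiliary problem method* (PAP-method) solves the problems

$$
\begin{aligned}
(P^k)\qquad&\text{find } x^{k+1}\in K,\ q^{k+1}\in\mathcal Q^k(x^{k+1}):\\
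&\langle \mathcal F(x^k)+q^{k+1}+\mathcal L^k(x^{k+1})-\mathcal L^k(x^k)\\
&\qquad+\chi_k(\nabla h(x^{k+1})-\nabla h(x^k)),\,x-x^{k+1}\rangle\ge0\quad\forall x\in K .
\end{aligned}
$$

The operators $\mathcal Q^k$ approximate $\mathcal Q$, and the operators $\mathcal L^k$ are monotone and possibly non-symmetric. The convex function $h$ may degenerate in directions in which the $\mathcal Q^k$ are strongly monotone.

Theorem 1 of [8] states that the iterates are bounded and that their weak limit points solve $(P)$. Under further conditions, the whole sequence converges weakly or strongly. We are concerned with two of its hypotheses.

The first is the ordering $\chi_k\le\chi_{k+1}$, which forbids any increase of the step size $1/\chi_k$. It is not needed in the classical co-coercive setting (for which see Zhu and Marcotte [15]). It does accompany the weaker pseudo Dunn property in the work of Salmon, Nguyen and Strodiot [13] and of El Farouq [7]. The underlying Ljapunov argument extends with little change to

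$$\sum_k(\chi_k-\chi_{k+1})_+<\infty,\qquad a_+:=\max\{a,0\}.\tag{1.1}$$

To our recollection, this is the form of the restriction in the later extension [9], whose study is continued in [10]. For bounded parameters, (1.1) still forces $\{\chi_k\}$ to converge.

Bùi and Combettes [4], whose analysis includes the scheme of Renaud and Cohen [11], only bound the ratio of consecutive step sizes. They also admit Banach spaces and varying functions $h$. However, both of their operators are monotone and neither is approximated.

The second hypothesis is the compactness of $\mathcal F$, which is waived in [8] only for monotone $\mathcal F$. Weak continuity plays a similar role for other methods applied to pseudomonotone operators [2, 14]. For $\mathcal Q=0$ and $\mathcal L^k=0$, the pseudo Dunn property makes $\mathcal F(x^k)$ converge strongly, and this can be used to identify the weak limit points (cf. [7]). We claim no novelty for dropping compactness in that special case. For general $\mathcal L^k$, the estimates control only a combination of $\mathcal F$ and $\mathcal L^k$, and another argument is required.

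We replace (1.1) by

$$\sum_k(\chi_k-\chi_{k+1})_+^2<\infty .\tag{1.2}$$

Our standing hypotheses, Assumptions 1 and 2 below, retain the pseudo Dunn property, positive lower and upper bounds on $\chi_k$, and summable approximation errors. Under them we prove the following.

- All three conclusions of [8, Theorem 1] hold under (1.2), for $\mathcal F$ merely demicontinuous (Theorem 1). The extra conditions of [8] for convergence of the whole sequence, including weak continuity of $\nabla h$, are kept.
- For each individual sequence $\{\chi_k\}$, condition (1.2) is necessary for the iterates to be bounded for all admissible data (Theorem 2). This is so already in $\mathbb R^3$. In infinite dimension it remains so for compact $\mathcal F$ and uniquely solvable problems.
- If $\mathcal Q^k=\partial f^k$ with decreasing $f^k\ge f$, $\mathcal Q=\partial f$, $\mathcal L^k=0$ and $h$ is strongly convex, then (1.2) can be omitted (Theorem 3).

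The examples in Theorem 2 use non-symmetric approximations $\mathcal Q^k\neq\mathcal Q$. We do not decide whether (1.2) can be relaxed when a general monotone operator $\mathcal Q$ is used without approximation.

Section 2 describes the problem class and Section 3 contains Theorems 1 and 2. Section 4 treats special cases, among them Theorem 3. The main estimate is proved in the Appendix.

## 2. Proximal auxiliary problem method

We identify $X$ with its dual. The symbol $\mathcal N_K$ denotes the normality operator of $K$, and $X^*$ is the solution set of $(P)$. We fix a set $Y$ with $K\cap\operatorname{dom}\mathcal Q\subset Y\subset K$, which will contain the iterates. Usually $Y=K$.

**Assumption 1**

(i) *$K$ is non-empty, closed and convex;*

(ii) *$\mathcal Q$ is monotone and $\mathcal A:=\mathcal Q+\mathcal N_K$ is maximal monotone;*

(iii) *$\mathcal F:K\to X$ is demicontinuous, that is, $y^n\to y$ in $K$ implies $\mathcal F(y^n)\rightharpoonup\mathcal F(y)$;*

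(iv) *the operators $\mathcal L_y:K\to X$, $y\in K$, are monotone and have a common Lipschitz constant;*

(v) *there is $\gamma>0$ such that, whenever $x\in K$, $q\in\mathcal Q(x)$ and $y\in Y$ satisfy $\langle\mathcal F(x)+q,y-x\rangle\ge0$, one has*

$$\langle\mathcal F(y)-\mathcal L_y(y)+\mathcal L_y(x)+q,\,y-x\rangle\ge\gamma\|\mathcal F(y)-\mathcal L_y(y)-\mathcal F(x)+\mathcal L_y(x)\|^2;$$

(vi) *$X^*\ne\emptyset$.*

These conditions are cited as (1-i), (1-ii) and so on. We record two consequences.

- Let $(x^*,q^*)$ solve $(P)$. For $y\in Y$ put

$$
\begin{aligned}
g(y)&=\langle\mathcal F(x^*)+q^*,y-x^*\rangle,\\
e(y)&=\mathcal F(y)-\mathcal L_y(y)-\mathcal F(x^*)+\mathcal L_y(x^*),\\
r(y)&=g(y)+\langle e(y),y-x^*\rangle .
\end{aligned}
$$

  By $(P)$ and (1-v), which is the pseudo Dunn condition of [8],

$$g(y)\ge0,\qquad r(y)\ge\gamma\|e(y)\|^2 .\tag{2.1}$$

- Inequality (2.1) gives $\gamma\|e(y)\|^2\le(\|\mathcal F(x^*)+q^*\|+\|e(y)\|)\|y-x^*\|$. Together with (1-iv), this yields a constant $C$ such that

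$$\|e(y)\|+\|\mathcal F(y)\|\le C(1+\|y-x^*\|)\quad\forall y\in Y.\tag{2.2}$$

**PAP-method** [8]. *Choose $x^0\in K$. Given $x^k$, set $\mathcal L^k=\mathcal L_{x^k}$ and obtain $x^{k+1}$ from $(P^k)$.*

## 3. Convergence analysis

Let $\mathcal B:X\to X$ be a bounded, symmetric, positive semi-definite linear operator, possibly zero. We write

$$b(x)=\langle\mathcal Bx,x\rangle,\qquad D(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .$$

**Assumption 2**

(i) *$h:X\to\mathbb R$ is convex and Gâteaux-differentiable, and $\nabla h$ is uniformly continuous on bounded subsets of $K$;*

(ii) *each $\mathcal A^k:=\mathcal Q^k+\mathcal N_K$ is maximal monotone, $\operatorname{dom}\mathcal A^k\subset Y$, and*

$$\langle q-q',x-x'\rangle\ge b(x-x')\quad\text{for } x,x'\in K,\ q\in\mathcal Q^k(x),\ q'\in\mathcal Q^k(x');$$

(iii) *$0<\underline\chi\le\chi_k\le\overline\chi<\infty$, and for some $\mu>1/(4\gamma)$,*

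$$\underline\chi\,D(y,x)+\tfrac14 b(y-x)\ge\mu\|y-x\|^2\quad\forall x,y\in K;$$

(iv) *for each $x\in K$ and $q\in\mathcal Q(x)$ there are $y^k\to x$ and $a^k\in\mathcal A^k(y^k)$ with $a^k\to q$;*

(v) *for some solution $(x^*,q^*)$ of $(P)$ there are $w^k\in K$ and $\tilde q^k\in\mathcal Q^k(w^k)$ such that the numbers*

$$\varepsilon_k:=\|w^k-x^*\|+\|\tilde q^k-q^*\|$$

*are summable.*

Remark 2 derives these conditions from those of [8]. Throughout, we put

$$\lambda_k=1/\chi_k,\qquad\Lambda=1/\underline\chi,\qquad d^k=x^{k+1}-x^k,\qquad\delta_k=(\lambda_k-\lambda_{k-1})_+,$$

with $\lambda_{-1}:=\lambda_0$. By the bounds on $\chi_k$, condition (1.2) is equivalent to $\sum_k\delta_k^2<\infty$.

We first need a version of Minty's lemma.

**LEMMA 1.** *Let Assumption 1 hold, and let $\bar x\in K$ satisfy*

$$\langle\mathcal F(x)+q,x-\bar x\rangle\ge0\quad\forall x\in K,\ \forall q\in\mathcal Q(x).\tag{3.1}$$

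*Then $\bar x\in X^*$.*

*Proof.* Since $\bar x\in K$, inequality (3.1) extends to all $q\in\mathcal A(x)$. Let $\mathcal M=\mathcal A+\mathcal F(\bar x)$, and for $0<\tau\le1$ put

$$x_\tau=(I+\tau\mathcal M)^{-1}(\bar x),\qquad u_\tau=(\bar x-x_\tau)/\tau\in\mathcal M(x_\tau).$$

Inserting $x=x_\tau$ and $q=u_\tau-\mathcal F(\bar x)$ in (3.1) gives

$$\|u_\tau\|^2\le\langle\mathcal F(\bar x)-\mathcal F(x_\tau),u_\tau\rangle .\tag{3.2}$$

The points $x_\tau$ lie in $Y$ and remain bounded as $\tau\to0$ [3, Theorem 2.2]. By (2.2) and (3.2), $u_\tau$ remains bounded, so $x_\tau\to\bar x$.

If the Yosida approximations of a maximal monotone operator remain bounded at a point, then that point lies in the domain, and they converge strongly to the value of least norm [3, Proposition 2.6]. Thus $u_\tau\to u_0\in\mathcal M(\bar x)$. By (1-iii), the right-hand side of (3.2) tends to zero. Hence $u_0=0$, that is, $0\in\mathcal F(\bar x)+\mathcal A(\bar x)$. □

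**REMARK 1.** We shall use the following standard fact. Let $\mathcal M$ be maximal monotone with domain in $K$, let $\mathcal T:K\to X$ be Lipschitz continuous, and let $\mathcal M+\mathcal T$ be monotone. Then $\mathcal M+\mathcal T$ is maximal monotone. Indeed, for small $\tau>0$ and any $u\in X$, the map $x\mapsto(I+\tau\mathcal M)^{-1}(u-\tau\mathcal T(x))$ is a contraction of $K$. So $I+\tau(\mathcal M+\mathcal T)$ is surjective.

In particular, $\mathcal A^k+\mathcal L^k$ is maximal monotone. Adding the everywhere defined maximal monotone operator $\chi_k\nabla h$ preserves maximality [12]. The sum is strongly monotone by (2-ii) and (2-iii). Therefore $(P^k)$ determines exactly one point $x^{k+1}$, and this point lies in $Y$.

With $(x^*,q^*)$ as in (2-v), we use a variant of the Ljapunov function of [8, 13]:

$$\Gamma_k=D(x^*,x^k)+\lambda_{k-1}\left(g(x^k)+\tfrac12b(x^k-x^*)\right),\qquad k\ge1.\tag{3.3}$$

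An increase of the step size produces the extra term $\delta_kg(x^k)$. Bounding it by a multiple of $\delta_k\Gamma_k$ leads to (1.1). We use instead the following consequence of (2.1):

$$g(y)\le r(y)+\|y-x^*\|\sqrt{r(y)/\gamma}.$$

Since each step dissipates a multiple of $r(x^k)$, only a multiple of $\delta_k^2\Gamma_k$ remains.

**LEMMA 2.** *Let Assumptions 1 and 2 and condition (1.2) hold. Then $\{x^k\}$ is bounded and $\sum_k\|d^k\|^2<\infty$. For every solution $x^*$ at which (2-v) holds, the sequence $\{D(x^*,x^k)\}$ converges and $\sum_kb(x^k-x^*)<\infty$.*

The proof is in the Appendix. The next lemma removes compactness. It applies (1-v) at a test point, whereas Lemma 2 applies it at a solution.

**LEMMA 3.** *Let Assumption 1 and (2-i)–(2-iv) hold. If $\{x^k\}$ is bounded and $d^k\to0$, then every weak limit point of $\{x^k\}$ belongs to $X^*$.*

*Proof.* By $(P^k)$ we have $\zeta^k-\mathcal F(x^k)\in\mathcal A^k(x^{k+1})$, where

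$$\zeta^k=\mathcal L^k(x^k)-\mathcal L^k(x^{k+1})+\chi_k(\nabla h(x^k)-\nabla h(x^{k+1})).$$

Conditions (1-iv), (2-i) and (2-iii) give $\zeta^k\to0$.

Fix $x\in K$ and $q\in\mathcal Q(x)$, and take $y^k,a^k$ from (2-iv). Monotonicity of $\mathcal A^k$ yields

$$\langle\zeta^k-\mathcal F(x^k)-a^k,\,x^{k+1}-y^k\rangle\ge0 .$$

The sequence $\{\mathcal F(x^k)\}$ is bounded by (2.2). Consequently,

$$\limsup_{k\to\infty}\,\langle\mathcal F(x^k)+q,x^k-x\rangle\le0 .\tag{3.4}$$

Let a subsequence converge weakly to $\bar x$, which necessarily lies in $K$. All limits below are taken along this subsequence. Suppose that

$$\alpha:=\langle\mathcal F(x)+q,\bar x-x\rangle>0 .$$

Then the premise of (1-v) holds with $y=x^k$ for large $k$. Put

$$z^k=\mathcal F(x^k)-\mathcal L^k(x^k)-\mathcal F(x)+\mathcal L^k(x).$$

By (1-v) and the monotonicity of $\mathcal L^k$,

$$\gamma\|z^k\|^2\le\langle\mathcal F(x)+q+z^k,\,x^k-x\rangle\le\langle\mathcal F(x^k)+q,\,x^k-x\rangle .$$

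In view of (3.4), both $\|z^k\|$ and the middle term tend to zero. But $z^k\to0$ implies that the middle term tends to $\alpha$, a contradiction. Hence (3.1) holds, and Lemma 1 applies. □

**THEOREM 1.** *Let Assumptions 1 and 2 and condition (1.2) hold.*

(i) *The PAP-method generates a uniquely determined bounded sequence $\{x^k\}$, with $\sum_k\|x^{k+1}-x^k\|^2<\infty$. All its weak limit points solve $(P)$.*

(ii) *Suppose also that (2-v) holds at every $x^*\in X^*$, with a suitable $q^*$, and that $\nabla h$ is weak-to-weak sequentially continuous on $K$. Then $\{x^k\}$ converges weakly to some $x^*\in X^*$.*

(iii) *In the situation of (ii), let $\mathcal G:K\to X$ and $c,m>0$ satisfy*

$$c\,b(x-y)+\langle\mathcal G(x)-\mathcal G(y),x-y\rangle\ge m\|x-y\|^2\quad\forall x,y\in K .$$

*If $\langle\mathcal G(x^k)-\mathcal G(x^*),x^k-x^*\rangle\to0$, then $x^k\to x^*$ strongly.*

*Proof.* Part (i) combines Remark 1 with Lemmata 2 and 3.

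For (ii), let $\bar x$ and $\tilde x$ be weak limit points. Both are solutions. By Lemma 2, the difference

$$D(\bar x,x^k)-D(\tilde x,x^k)=h(\bar x)-h(\tilde x)-\langle\nabla h(x^k),\bar x-\tilde x\rangle$$

converges. Comparing its limits along the two subsequences, we obtain

$$D(\bar x,\tilde x)+D(\tilde x,\bar x)=\langle\nabla h(\bar x)-\nabla h(\tilde x),\bar x-\tilde x\rangle=0 .$$

Moreover, $b(x^k-\bar x)\to0$ and $b$ is weakly lower semi-continuous, so $b(\tilde x-\bar x)=0$. Now (2-iii) gives $\bar x=\tilde x$.

Part (iii) follows from $b(x^k-x^*)\to0$. □

**REMARK 2.** Theorem 1 contains Theorems 1 and 2 of [8].

The proof of [8, Theorem 1] uses that the iterates and their weak limit points lie in $\operatorname{dom}\mathcal Q$. We therefore read that theorem with $K\subset\operatorname{dom}\mathcal Q$ and take $Y=K$. Some such proviso is needed. Otherwise one could take $K=\mathbb R^2$, $\mathcal F=\mathcal L_y=\mathcal Q^k=0$ and $\mathcal Q$ the normality operator of the unit disc, and the method would never leave $x^0$. For [8, Theorem 2], where $\mathcal Q^k=\mathcal Q$, we take $Y=K\cap\operatorname{dom}\mathcal Q$, and (2-iv), (2-v) are trivial.

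Both classes of operators $\mathcal F$ admitted in [8] are demicontinuous. The rate $o(k^{-\alpha})$, $\alpha>1$, assumed there implies (2-v). Maximality of $\mathcal A^k$ follows from [8, (2-vii)] by Remark 1, with $\mathcal T=-\mathcal L_y-\chi_k\nabla h$.

Next, [8, (2-ii), (2-v), (3.7)] provide constants with

$$D(y,x)+\tfrac12\tilde\chi\,b(y-x)\ge m\|y-x\|^2,\qquad4\gamma m\underline\chi>1,\qquad2\tilde\chi\overline\chi<1 .$$

These relations give (2-iii) with $\mu=m\underline\chi$.

It remains to verify (2-iv). Condition [8, (2-viii)] supplies, for each $v\in K$, points $v^k\to v$ in $K$ such that $\mathcal Q^k(v^k)$ tends to *some* $q(v)\in\mathcal Q(v)$. Given $x\in K$ and $q\in\mathcal Q(x)$, put $y^k=(I+\mathcal A^k)^{-1}(x+q)$. Monotonicity gives

$$\langle\mathcal Q^k(v^k)+v^k-x-q,\,v^k-y^k\rangle\ge\|v^k-y^k\|^2 .$$

Thus $\{y^k\}$ is bounded. Along any subsequence with weak limit $u$,

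$$\langle q(v)+v-x-q,\,v-u\rangle\ge\limsup\|v-y^k\|^2\quad\forall v\in K .$$

By [8, Lemma 1], under the maximality and hemi-boundedness hypotheses made there, such a Minty inequality for one selection of $\mathcal Q+I-x-q$ implies that $u$ solves the corresponding variational inequality. Hence $x+q\in u+\mathcal A(u)$, so $u=x$. Taking $v=x$ shows that $y^k\to x$, and then $a^k=x+q-y^k\to q$.

**REMARK 3.** The bound on $\mu$ cannot be relaxed. Take $K=\mathbb R$, $\mathcal F(x)=x/\gamma$, $\mathcal Q^k=\mathcal Q=\mathcal B=\beta I$ with $\beta\ge0$, $\mathcal L_y=0$, $h(x)=x^2/2$ and $\chi_k=\chi$, where $2\chi+\beta=1/\gamma$. Then $\mu=1/(4\gamma)$ and $x^{k+1}=-x^k$.

Nor can (1-iii) be deleted. Take $K=\mathbb R^2_+$, $\mathcal Q^k=\mathcal Q=0$ and

$$\mathcal F(t,s)=(0,s)\ \text{ for } s>0,\qquad\mathcal F(t,0)=(0,-t).$$

Let $\mathcal L_y(t,s)=(s,-t)$ if $y$ lies on the $t$-axis, and $\mathcal L_y=0$ otherwise. Then (1-v) holds with $\gamma=1$, and $0\in X^*$. For $h=\frac12\|\cdot\|^2$ and $\chi_k=2$, the iterates $x^k=(1,2^{-k})$ tend to $(1,0)\notin X^*$.

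We turn to the necessity of (1.2). The next lemma provides operators for which $r$ can be of the order of $g^2$.

**LEMMA 4.** *Let $H$ be a Hilbert space, $X=\mathbb R^2\times H$ and $K=\{(t,s,\xi):t\ge0,\ s\ge0\}$. Let $\gamma>0$, and let $S$ be a compact, symmetric, positive semi-definite operator on $X$ with $\|S\|\le1/(4\gamma)$. Put $\psi(x)=\frac12\langle Sx,x\rangle$. For $x=(t,s,\xi)\in K$, define $\theta(x)\ge0$ and $\mathcal F(x)$ by*

$$2\gamma\theta(x)^2+t\,\theta(x)=s+\psi(x),\qquad\mathcal F(x)=(-\theta(x),1,0)+Sx .\tag{3.5}$$

*Then $\mathcal F$ is weak-to-strong sequentially continuous, and Assumption 1 holds with $\mathcal Q=0$, $\mathcal L_y=0$ and the given $\gamma$. Moreover, $0\in X^*$, and $s=\psi(x)=0$ for every $x=(t,s,\xi)\in X^*$.*

*Proof.* The root $\theta$ depends continuously on $t$ and $s+\psi(x)$. Since $S$ is compact, the continuity assertion follows.

Write $t_x$ for the first coordinate of $x$ and $\theta_x=\theta(x)$. From (3.5) and $\langle Sy,y-x\rangle=\psi(y)-\psi(x)+\psi(y-x)$ we get

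$$\langle\mathcal F(y),y-x\rangle=(\theta_y-\theta_x)\big(2\gamma(\theta_x+\theta_y)+t_x\big)+\psi(y-x).\tag{3.6}$$

Interchanging $x$ and $y$ shows that $\theta_x>\theta_y$ implies $\langle\mathcal F(x),y-x\rangle<0$. So the premise of (1-v) forces $\theta_y\ge\theta_x$. Since $\|Su\|^2\le2\|S\|\psi(u)$, identity (3.6) then gives

$$\langle\mathcal F(y),y-x\rangle\ge2\gamma(\theta_y-\theta_x)^2+2\gamma\|S(y-x)\|^2\ge\gamma\|\mathcal F(y)-\mathcal F(x)\|^2 .$$

Finally, $\mathcal F(0)=(0,1,0)$, so $0\in X^*$. If $y\in X^*$, then

$$0\ge\langle\mathcal F(y),y\rangle=2\gamma\theta_y^2+\psi(y),$$

and the last assertion follows from (3.5). □

**THEOREM 2.** *Let $\{\chi_k\}\subset[\underline\chi,\overline\chi]\subset(0,\infty)$ violate (1.2), and let $\gamma>1/(2\underline\chi)$. Let $X=\mathbb R^3$ or $X=\mathbb R^2\times\ell^2$, and put $\mathcal Q=\mathcal L_y=\mathcal B=0$ and $h=\frac12\|\cdot\|^2$. Then there exist*

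- *a closed convex cone $K$ and a point $x^0\in K$,*
- *a weak-to-strong sequentially continuous operator $\mathcal F$,*
- *bounded linear monotone operators $\mathcal Q^k$ with $\|\mathcal Q^k\|\to0$,*

*such that Assumptions 1 and 2 hold and $\|x^k\|\to\infty$. For $X=\mathbb R^2\times\ell^2$ one can arrange $X^*=\{0\}$, so that all hypotheses of Theorem 1(ii) except (1.2) are satisfied.*

*Proof.* We use Lemma 4 with $H=\mathbb R$ or $H=\ell^2$. The trajectory is prescribed first, and $S$ and $\mathcal Q^k$ are then chosen to produce it.

*Step 1: scalar sequences.* Put

$$s_k=\delta_k/5,\qquad\omega_k=s_k^2+s_{k+1}^2+2^{-k},\qquad\alpha_k=-\lambda_k(s_{k+1}-s_k)-2\omega_k .$$

Then $s_0=0$, $0\le s_k\le\Lambda/5$ and $(\lambda_k-\lambda_{k-1})s_k=5s_k^2$. Summation by parts gives

$$\sum_{k<n}\alpha_k=-\lambda_{n-1}s_n+5\sum_{k<n}s_k^2-2\sum_{k<n}\omega_k\ \ge\ \sum_{k<n}s_k^2-\Lambda^2-4 .$$

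The right-hand side tends to infinity because (1.2) fails.

Since $|\alpha_k|\le\Lambda\sqrt{\omega_k}+2\omega_k$ and $\{\omega_k\}$ is bounded, we have $\alpha_k^2\le c\,\omega_k$ for some $c>0$. Define $T>0$ by $T^2=2c+4\gamma\Lambda$. Choose $u_0$ so large that

$$u_k:=u_0+\sum_{j<k}\alpha_j\ge T^2\quad\forall k .$$

Then $u_k\to\infty$.

*Step 2: the trajectory.* We need a curve $W:[T^2,\infty)\to H$ with

$$\tfrac12\|W(u)\|^2=u,\qquad\|W(u)-W(u')\|\le\tfrac2T|u-u'| .\tag{3.7}$$

For $H=\mathbb R$, take $W(u)=\sqrt{2u}$.

For $H=\ell^2$, consider

$$\xi_i(\tau)=T\min\{1,2^{\tau-i}\},\qquad i\ge1,\ \tau\ge0 .$$

For non-integer $\tau$ put $\nu=\big(\sum_{i>\tau}\xi_i(\tau)^2\big)^{1/2}$, so that $\nu\ge T/2$. Then

$$\|\xi'(\tau)\|=\nu\ln2,\qquad\tfrac{d}{d\tau}\tfrac12\|\xi(\tau)\|^2=\nu^2\ln2 .$$

Thus $u=\frac12\|\xi(\tau)\|^2$ increases from $T^2/6$ to infinity. Taking $u$ as the parameter yields a curve with (3.7). Each of its coordinates equals $T$ for all sufficiently large $u$.

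Set $x^k=(T,s_k,W(u_k))$. Then $x^k\in K$ and $\|x^k\|\to\infty$, while $\{d^k\}$ is bounded.

*Step 3: the operator $\mathcal F$.* We choose $S$ so that

$$\psi(x^k)\le2^{-k}\min\{1,1/\Lambda\}\quad\forall k .\tag{3.8}$$

For $H=\mathbb R$, take $S=0$.

For $H=\ell^2$, choose $k_i$ such that the $i$-th coordinate of $W(u_k)$ equals $T$ for all $k>k_i$. Put

$$\psi(t,s,\xi)=\tfrac12\sum_{i\ge1}n_i(\xi_i-t)^2,\qquad n_i=2^{-i}\min\Big\{\frac1{8\gamma},\ \frac{2^{-k_i}\min\{1,1/\Lambda\}}{T^2}\Big\}.$$

The associated operator $S$ is a norm-convergent sum of rank-one operators, and $\|S\|\le2\sum_in_i\le1/(4\gamma)$. Only indices with $k_i\ge k$ contribute to $\psi(x^k)$, each by at most $n_iT^2/2$. This proves (3.8).

If $\psi(t,s,\xi)=0$, then $\xi_i=t$ for all $i$, and hence $t=0$ and $\xi=0$. By Lemma 4, $X^*=\{0\}$ in this case.

*Step 4: the operators $\mathcal Q^k$.* By (3.5) and (3.8),

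$$\theta(x^k)^2\le\frac{(s_k+\psi(x^k))^2}{T^2}\le\frac{2\omega_k}{T^2}.$$

Using (3.5) again, together with $\langle Sx^k,x^{k+1}\rangle\le\psi(x^k)+\psi(x^{k+1})$, we obtain

$$\langle\mathcal F(x^k),x^{k+1}\rangle\le s_{k+1}-s_k+\frac{4\gamma\omega_k}{T^2}+\psi(x^{k+1}).$$

By (3.7),

$$
\begin{aligned}
\langle d^k,x^{k+1}\rangle&=(s_{k+1}-s_k)s_{k+1}+\alpha_k+\tfrac12\|W(u_{k+1})-W(u_k)\|^2\\
&\le s_{k+1}^2+\alpha_k+\frac{2c\,\omega_k}{T^2}.
\end{aligned}
$$

The definitions of $\alpha_k$ and $T$ now give

$$\langle d^k+\lambda_k\mathcal F(x^k),\,x^{k+1}\rangle\le-2\omega_k+\omega_k+s_{k+1}^2+2^{-k-1}\le0 .$$

So the vectors $v^k:=-\mathcal F(x^k)-\chi_kd^k$ satisfy $\langle v^k,x^{k+1}\rangle\ge0$. They are bounded, because $\theta(x^k)$ and $d^k$ are bounded and $\|Sx^k\|^2\le2\|S\|\psi(x^k)$.

With $z^k=x^{k+1}/\|x^{k+1}\|$, define

$$\mathcal Q^kx=\frac{\langle z^k,x\rangle v^k-\langle v^k,x\rangle z^k+\langle v^k,z^k\rangle\langle z^k,x\rangle z^k}{\|x^{k+1}\|}.$$

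This is the sum of a skew-symmetric operator and a positive semi-definite one. Furthermore,

$$\mathcal Q^kx^{k+1}=v^k,\qquad\|\mathcal Q^k\|\le3\|v^k\|/\|x^{k+1}\|\to0 .$$

Assumption 2 therefore holds, with $\mu=\underline\chi/2$ and $w^k=x^*=0$. Finally, $\mathcal F(x^k)+\mathcal Q^kx^{k+1}+\chi_kd^k=0$. Hence $x^{k+1}$ is the solution of $(P^k)$ for every $k$. □

## 4. Applications

### 4.1. VARIATIONAL INEQUALITIES WITH A CONVEX FUNCTIONAL

Let $\mathcal Q=\partial f$ and $\mathcal Q^k=\partial f^k$, where the functionals are proper, convex and lower semi-continuous, and

$$f\le f^{k+1}\le f^k\quad\text{on } K.\tag{4.1}$$

This covers exact data and nested inner approximations; compare [13] and [8, Section 4]. We replace (2-v) by

(2-v)′ *for some $x^*\in X^*$ there are $w^k\in K$ such that the numbers $\varepsilon_k':=\|w^k-x^*\|+(f^k(w^k)-f(x^*))_+$ are summable.*

Here a second descent inequality is available. It permits a Ljapunov function that does not involve $\chi_k$.

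**THEOREM 3.** *In this setting let $\mathcal L_y=0$ and $\mathcal B=0$, and let Assumption 1, (2-i)–(2-iv) and (2-v)′ hold. Then conclusions (i) and (ii) of Theorem 1, with (2-v)′ in place of (2-v), hold without condition (1.2).*

*Proof.* For $k\ge1$ put $D_k=D(x^*,x^k)$, $e^k=\mathcal F(x^k)-\mathcal F(x^*)$ and

$$G_k=\langle\mathcal F(x^*),x^k-x^*\rangle+f^{k-1}(x^k)-f(x^*),\qquad\Phi_k=D_k+\Lambda G_k .$$

By (4.1), $G_k\ge g(x^k)\ge0$. Condition (2-iii) now reads $D(y,x)\ge\Lambda\mu\|y-x\|^2$.

Write $\pi^k=\chi_k(\nabla h(x^{k+1})-\nabla h(x^k))$. Problem $(P^k)$ implies

$$\langle\mathcal F(x^k)+\pi^k,x^{k+1}-x\rangle+f^k(x^{k+1})-f^k(x)\le0\quad\forall x\in K .\tag{4.2}$$

For $x=w^k$ this becomes

$$\langle e^k+\pi^k,x^{k+1}-x^*\rangle+G_{k+1}\le\eta_k',\tag{4.3}$$

where $\eta_k'=\langle\mathcal F(x^k)+\pi^k,w^k-x^*\rangle+f^k(w^k)-f(x^*)$. By (2.2) and estimate (A.1) of the Appendix,

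$$\eta_k'\le C\varepsilon_k'(1+\Phi_k+\Phi_{k+1}).$$

By (2.1), $\langle e^k,x^k-x^*\rangle\ge\gamma\|e^k\|^2-G_k$. With identity (A.2), inequality (4.3) thus gives

$$\chi_k(D_{k+1}-D_k)+G_{k+1}-G_k+\chi_k\Lambda\mu\|d^k\|^2+\gamma\|e^k\|^2+\langle e^k,d^k\rangle\le\eta_k' .\tag{4.4}$$

Taking $x=x^k$ in (4.2) and using $f^k(x^k)\le f^{k-1}(x^k)$, we also have

$$G_{k+1}-G_k+2\chi_k\Lambda\mu\|d^k\|^2+\langle e^k,d^k\rangle\le0 .\tag{4.5}$$

Multiply (4.4) by $\lambda_k$ and (4.5) by $\Lambda-\lambda_k\ge0$, and add. Since $1+2\chi_k(\Lambda-\lambda_k)\ge\chi_k\Lambda$, we obtain

$$\Phi_{k+1}-\Phi_k+\chi_k\Big(\mu\|\Lambda d^k\|^2+\langle\lambda_ke^k,\Lambda d^k\rangle+\gamma\|\lambda_ke^k\|^2\Big)\le\lambda_k\eta_k' .$$

The quadratic form in brackets is positive definite, because $4\gamma\mu>1$. By the sequence lemma (A.3), $\{\Phi_k\}$ converges and $\sum_k(\|d^k\|^2+\|e^k\|^2)<\infty$. In particular $\{x^k\}$ is bounded, and Lemma 3 gives (i).

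Moreover, $\pi^k\to0$, so (4.3) implies $G_k\to0$. Hence $\{D_k\}$ converges, and (ii) follows as in Theorem 1. □

### 4.2. RESCALED MONOTONE OPERATORS

Let $K$ be bounded, let $\mathcal Q=0$, and let $\mathcal P$ be an orthogonal projection. Let $\mathcal M:K\to X$ be Lipschitz continuous, with $\mathcal M-\mathcal P$ monotone. Let $\varphi$ be a real function on $\mathcal P(K)$ with Lipschitz constant $l_\varphi$ and $\varphi\ge\epsilon>0$. Put

$$\mathcal F(x)=\varphi(\mathcal Px)\mathcal M(x),\qquad\mathcal L_y=\varphi(\mathcal Py)\mathcal M-\epsilon\mathcal P .$$

Then (1-iii) and (1-iv) hold. The premise of (1-v) means that $\langle\mathcal M(x),y-x\rangle\ge0$, and it implies

$$
\begin{aligned}
\langle\mathcal F(y)-\mathcal L_y(y)+\mathcal L_y(x),y-x\rangle&=\varphi(\mathcal Py)\langle\mathcal M(x),y-x\rangle+\epsilon\|\mathcal P(y-x)\|^2\\
&\ge\epsilon\|\mathcal P(y-x)\|^2 .
\end{aligned}
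$$

Also,

$$\mathcal F(y)-\mathcal L_y(y)-\mathcal F(x)+\mathcal L_y(x)=\epsilon\mathcal P(y-x)+(\varphi(\mathcal Py)-\varphi(\mathcal Px))\mathcal M(x).$$

So (1-v) holds with $\gamma=\epsilon\,(\epsilon+l_\varphi\sup_K\|\mathcal M\|)^{-2}$.

For example, let $K$ be the ball of radius 3 about the origin, and let $\mathcal P$ have infinite rank. Let $\mathcal M-\mathcal P$ be a bounded skew-symmetric operator that vanishes on the range of $\mathcal P$, and take $\varphi(u)=(1+\|u\|^2)^{-1}$. Then $0\in X^*$, and $\mathcal F(x)=x/(1+\|x\|^2)$ on the range of $\mathcal P$. Thus $\mathcal F$ is not monotone. It is not weakly continuous either: for an orthonormal sequence $\{v^n\}$ in that range,

$$\mathcal F(v^1+v^n)\rightharpoonup v^1/3\ne\mathcal F(v^1).$$

This operator satisfies Assumption 1, but belongs to neither of the two classes treated in [8].

### 4.3. ON THE CHOICE OF THE REGULARIZATION PARAMETERS

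Within the bounds of (2-iii), condition (1.2) permits any increase of $\chi_k$ at any time. It also permits decreases of size $O(k^{-\beta})$, $\beta>1/2$, at every step. For instance, the step size may grow by $c/k$ at iteration $k$ and be cut back infinitely often. The parameters need not converge: the sequence $\chi_k=\underline\chi\,(2+\sin k^{1/3})$ is admissible.

In contrast, Theorem 2 applies to every non-constant periodic sequence of positive parameters, however small its amplitude and however large $\gamma$ is.

## Appendix

We begin with three standard facts.

First, $h$ is finite, convex and lower semi-continuous, and hence continuous. It is therefore bounded above by some $M$ on a ball of radius $R>0$ about $x^*$. For $\|u\|\le R$ and $x\in X$,

$$M\ge h(x^*+u)\ge h(x^*)-D(x^*,x)+\langle\nabla h(x),u\rangle .$$

It follows that

$$\|\nabla h(x)\|\le C(1+D(x^*,x)).\tag{A.1}$$

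Here and below, $C$ denotes constants that do not depend on $k$ or $x$.

Second, with $D_k=D(x^*,x^k)$,

$$\langle\nabla h(x^{k+1})-\nabla h(x^k),x^{k+1}-x^*\rangle=D_{k+1}-D_k+D(x^{k+1},x^k).\tag{A.2}$$

Third, let non-negative sequences satisfy, for all large $k$,

$$V_{k+1}+\beta_k\le V_k+\tau_k(1+V_k+V_{k+1}),\qquad\sum_k\tau_k<\infty .\tag{A.3}$$

Then $\{V_k\}$ converges and $\sum_k\beta_k<\infty$. Indeed, once $\tau_k\le\frac12$, we have $V_{k+1}+\beta_k\le(1+4\tau_k)V_k+2\tau_k$, and [1, Lemma 5.31] applies.

*Proof of Lemma 2.* For $k\ge1$ write

$$g_k=g(x^k),\quad e^k=e(x^k),\quad r_k=r(x^k),\quad b_k=b(x^k-x^*),$$

$$p_k=g_k+\tfrac12b_k,\qquad\rho_k=r_k+\tfrac12b_k .$$

Then $\Gamma_k=D_k+\lambda_{k-1}p_k$. By (2.1) and (2-iii),

$$\Gamma_k\ge D_k,\qquad\Gamma_k\ge(\mu/\overline\chi)\|x^k-x^*\|^2 .\tag{A.4}$$

Put

$$U^k=\chi_k(\nabla h(x^{k+1})-\nabla h(x^k))+\mathcal F(x^*)+q^*+e^k+\mathcal L^k(x^{k+1})-\mathcal L^k(x^*).$$

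Taking $x=w^k$ in $(P^k)$ and using (2-ii), we obtain

$$\langle U^k+\tilde q^k-q^*,\,x^{k+1}-w^k\rangle+b(x^{k+1}-w^k)\le0 .$$

Consequently $\langle U^k,x^{k+1}-x^*\rangle+b_{k+1}\le\eta_k$, where

$$\eta_k=\langle U^k+2\mathcal B(x^{k+1}-x^*),\,w^k-x^*\rangle-\langle\tilde q^k-q^*,\,x^{k+1}-w^k\rangle .$$

By (A.1), (2.2), (1-iv) and (A.4),

$$\eta_k\le C\varepsilon_k(1+\Gamma_k+\Gamma_{k+1}).\tag{A.5}$$

The definitions of $g$ and $r$ give

$$\langle\mathcal F(x^*)+q^*+e^k,\,x^{k+1}-x^*\rangle=g_{k+1}-g_k+r_k+\langle e^k,d^k\rangle .$$

Combining this with (A.2) and the monotonicity of $\mathcal L^k$, we find

$$
\begin{aligned}
\chi_k(D_{k+1}-D_k)+p_{k+1}-p_k&+\Big[\chi_kD(x^{k+1},x^k)+\tfrac12(b_k+b_{k+1})\Big]\\
&+\Big[r_k+\langle e^k,d^k\rangle\Big]\le\eta_k .
\end{aligned}\tag{A.6}
$$

Since $4\gamma\mu>1$, we can fix $\sigma\in(0,1)$ with

$$\kappa:=(1-\sigma)\mu-\frac1{4(1-\sigma)\gamma}>0 .$$

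By (2-iii) and $b(d^k)\le2(b_k+b_{k+1})$, the first bracket in (A.6) is at least

$$(1-\sigma)\mu\|d^k\|^2+\tfrac\sigma2b_k .$$

By (2.1), the second bracket is at least

$$\sigma r_k+(1-\sigma)\gamma\|e^k\|^2+\langle e^k,d^k\rangle\ge\sigma r_k-\frac{\|d^k\|^2}{4(1-\sigma)\gamma}.$$

Multiplying (A.6) by $\lambda_k\ge1/\overline\chi$ and writing $\sigma_0=\sigma/\overline\chi$, we arrive at

$$\Gamma_{k+1}-\Gamma_k+\frac\kappa{\overline\chi}\|d^k\|^2+\sigma_0\rho_k\le\delta_kp_k+\lambda_k\eta_k .\tag{A.7}$$

It remains to estimate $\delta_kp_k$. We have $p_k=\rho_k-\langle e^k,x^k-x^*\rangle$ and $\gamma\|e^k\|^2\le\rho_k$. Hence

$$p_k\le\rho_k+\|x^k-x^*\|\sqrt{\rho_k/\gamma}.\tag{A.8}$$

Young's inequality gives

$$\delta_kp_k\le\Big(\delta_k+\frac{\sigma_0}4\Big)\rho_k+\frac{\delta_k^2}{\gamma\sigma_0}\|x^k-x^*\|^2 .$$

By (1.2), $\delta_k\le\sigma_0/4$ for large $k$. For these $k$, relations (A.4), (A.5) and (A.7) yield

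$$\Gamma_{k+1}+\frac\kappa{\overline\chi}\|d^k\|^2+\frac{\sigma_0}2\rho_k\le\Gamma_k+C(\delta_k^2+\varepsilon_k)(1+\Gamma_k+\Gamma_{k+1}).$$

This has the form (A.3). Thus $\{\Gamma_k\}$ converges and $\sum_k(\|d^k\|^2+\rho_k)<\infty$. In particular $\sum_kb_k<\infty$, and $\{x^k\}$ is bounded by (A.4). Finally, (A.8) shows that $p_k\to0$, so $D_k=\Gamma_k-\lambda_{k-1}p_k$ converges. □
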